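# Tight Lower Bounds for Linear Error Feedback in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback allows distributed first-order methods to converge despite compressed communication. Berg Thomsen, Taylor and Dieuleveut (2026) computed the best worst-case rate $\rho_\star(\kappa,\epsilon)$ of EF21 and asked for lower bounds that apply to broader classes of methods. We give exact bounds for *linear methods*, in which the agents and the server apply time-invariant linear filters with arbitrary memory.

Under the one regularity inequality that their EF21 proof uses, $\rho_\star(\kappa,\epsilon)$ is the minimax rate, and EF21 is essentially the only linear method that attains it. The same rate is minimax for smooth strongly convex losses that change between rounds. For fixed losses, no linear method beats $\rho_\star(\sqrt\kappa,\epsilon)$, and an explicit method attains this bound on quadratics with a common Hessian. We also prove the conjectured tuning of EControl for agents with equal regularity parameters.

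## 1. Introduction

When $n$ agents train a model through a server, the uplink is often the scarce resource. The task is to minimize $f=\frac1n\sum_i f^{(i)}$, where agent $i$ holds $f^{(i)}$ and sends its messages through a compressor $\mathcal C(\cdot;\omega)$. The seeds $\omega$ are independent across rounds. Within a round, they may be shared or independent.

**Assumption 1.1 (Contractive compressor).** For a given $\epsilon\in(0,1)$ and all $u$, $\;\mathbb E\|u-\mathcal C(u;\omega)\|^2\le\epsilon\|u\|^2$.

Classic error feedback (EF; Seide et al., 2014) adds past compression errors to the next message. EF21 (Richtárik et al., 2021) instead tracks the local gradients $g_k^{(i)}$:
$$d_k^{(i)}=d_{k-1}^{(i)}+\mathcal C\big(g_k^{(i)}-d_{k-1}^{(i)}\big),\qquad x_{k+1}=x_k-\eta\bar d_k,\qquad d^{(i)}_{-1}=0.$$
Here and below, a bar denotes the average over agents.

Let $\mathcal F_{\mu,L}$ be the class of $L$-smooth, $\mu$-strongly convex functions, with $0<\mu<L$, and put
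$$\kappa=L/\mu,\qquad \delta=\frac{\kappa-1}{\kappa+1},\qquad s=\sqrt\epsilon .$$
Berg Thomsen et al. (2026) showed that, for local functions in $\mathcal F_{\mu,L}$, the best step size of EF21 is $\eta^\star=\frac2{L+\mu}\frac{1-s}{1+s}$. Their formula for the resulting rate is equivalent to
$$\rho_\star(\kappa,\epsilon)=r^2,\quad\text{where } r>0 \text{ solves }\quad r^2-(1-s)\delta r-s=0. \tag{1}$$
This root satisfies $\max(\sqrt s,\delta)<r<1$. They obtained the same rate for EF when the local minimizers coincide. They also observed numerically that the extra parameter of EControl (Gao et al., 2024) does not improve on EF21.

These results concern three particular algorithms. They leave open whether more memory, momentum or a different feedback rule would do better.

### 1.1. Contributions

We optimize over all linear methods (Definition 2.1), for every $n\ge2$, $\kappa$ and $\epsilon$.

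| Problem class | Best rate of a linear method | Attained by | Result |
|---|---|---|---|
| Operators, $\mathcal O$ | $\rho_\star(\kappa,\epsilon)$ | EF21 | Theorem 3.1 |
| Time-varying losses, $\mathcal T$ | $\rho_\star(\kappa,\epsilon)$ | method (4) | Theorem 3.2 |
| Fixed losses, $\mathcal F$ | at least $\rho_\star(\sqrt\kappa,\epsilon)$ | open | Theorem 3.3 |
| Common Hessian, $\mathcal Q$ | $\rho_\star(\sqrt\kappa,\epsilon)$ | method (11) | Theorem 3.3 |

*Table 1. Summary of results. The classes are defined in Section 2.3.*

**Detailed contributions and outline.**

(i) Section 3.1 shows that (1) is a minimax rate. Optimality forces both the feedback rule of EF21 and the step size $\eta^\star$.

(ii) Section 3.2 proves the same lower bound for time-varying losses, and gives a method that matches it without a shared minimizer.

(iii) Section 3.3 shows that for fixed losses one can gain at most the replacement of $\kappa$ by $\sqrt\kappa$ in (1).

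(iv) Section 4 shows that every positive error coefficient makes EControl strictly slower than tuned EF21.

All hard instances have dimension at most two. No proof relies on numerical computation.

## 2. Background

### 2.1. Linear Methods

**Definition 2.1.** A *linear method* consists of three real formal power series $A,B,P$ in a variable $w$, with $B_0=P_0=0$. In round $k$, agent $i$ receives its oracle value $g_k^{(i)}$ at $x_k$, and
$$u_k^{(i)}=\sum_{j=0}^kA_jg_{k-j}^{(i)}+\sum_{j=1}^kB_jm_{k-j}^{(i)},\qquad m_k^{(i)}=\mathcal C\big(u_k^{(i)};\omega_k^{(i)}\big),\qquad x_k=x_0-\sum_{j=1}^kP_j\bar m_{k-j}.$$

The series need not be rational or even convergent. The definition covers agent and server momentum, feedback of any order, compressed gradient descent (CGD) and the three algorithms above:

| Method | $A$ | $B$ | $P$ |
|---|---|---|---|
| CGD | $1$ | $0$ | $\frac{\eta w}{1-w}$ |
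| EF | $\frac{\eta}{1-w}$ | $-\frac w{1-w}$ | $\frac w{1-w}$ |
| EF21 | $1$ | $-\frac w{1-w}$ | $\frac{\eta w}{(1-w)^2}$ |
| EControl | $\frac{1-(1-\eta)w}{1-w}$ | $-\frac{w(1+\eta-w)}{(1-w)^2}$ | $\frac{\gamma w}{(1-w)^2}$ |

### 2.2. Related Work

The closest results are the method-specific rates of Berg Thomsen et al. (2025, 2026). He et al. (2023), extending Huang et al. (2022), prove that zero-respecting methods need $\Omega\big(\frac{\sqrt\kappa}{1-\epsilon}\log\frac1{\rm accuracy}\big)$ rounds. They match this up to logarithms with a restarted multi-round method. Their class of methods is larger than ours, but their bound gives only the order of the complexity. Lin et al. (2022) prove sharp converses in a different model, with a bit budget.

Lower bounds for stationary methods without compression appear in Arjevani et al. (2016). Lessard and Seiler (2020) show that gradient descent has the best certifiable rate under a sector condition. Azizian et al. (2020) use complex spectra to rule out acceleration. Reducing optimality of a rate to analytic interpolation is an idea from the gain-margin theory of Tannenbaum (1980), which Ugrinovskii et al. (2023) and Wu et al. (2024) applied to the heavy-ball method. We use that idea with two simultaneous uncertainties, the curvature and the compressor.

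Lemma A.1 is a form of the internal model principle (Francis and Wonham, 1976). Van Scoy and Lessard (2022) found a related second-order structure in decentralized methods. Two of our upper bounds use the small-gain argument of Zames (1966).

### 2.3. Assumptions and Notations

Fix $n\ge2$. We use four problem classes, each in arbitrary finite dimension.

- $\mathcal F$: $g_k^{(i)}=\nabla f^{(i)}(x_k)$ with $f^{(i)}\in\mathcal F_{\mu,L}$, and $x_\star$ minimizes $f$.
- $\mathcal Q$: the subclass of $\mathcal F$ in which the $f^{(i)}$ are quadratics with a common Hessian and arbitrary minimizers.
- $\mathcal T$: $g_k^{(i)}=\nabla f_k^{(i)}(x_k)$ with $f_k^{(i)}\in\mathcal F_{\mu,L}$. The vectors $\zeta^{(i)}=\nabla f_k^{(i)}(x_\star)$ do not depend on $k$ and sum to zero.
- $\mathcal O$: $g_k^{(i)}=F^{(i)}(x_k)$, where $x_\star$ is the zero of $\bar F$ and each operator $F=F^{(i)}$ satisfies, for all $x,y$,
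$$\big\langle F(x)-F(y)-\mu(x-y),\;L(x-y)-F(x)+F(y)\big\rangle\ge0. \tag{2}$$

Condition (2) says that $\mathrm{Id}-\frac2{L+\mu}F$ is $\delta$-Lipschitz. So $\mathcal O$ is the problem of finding the fixed point of an average of contractions. We have $\mathcal Q\subset\mathcal F$, and $\mathcal F$ is contained in both $\mathcal O$ and $\mathcal T$.

The rate of a method $\mathcal M$ on a class $\mathcal P$ is
$$\rho(\mathcal M;\mathcal P)=\sup\ \limsup_{k\to\infty}\big(\mathbb E\|x_k-x_\star\|^2\big)^{1/k}.$$
The supremum ranges over problems in $\mathcal P$, starting points, and compressors satisfying Assumption 1.1. A lower bound on this rate therefore does not depend on a choice of Lyapunov function.

### 2.4. Methodology

Suppose that a method has rate $r^2<1$. Testing it against rotations, in both the oracle and the compressor, yields a holomorphic map from the disc $|w|<1/r$ to the unit disc. Causality fixes its value at $w=0$, and convergence to $x_\star$ fixes its value at $w=1$. The Schwarz–Pick lemma then gives
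$$\operatorname{artanh}r\ge\operatorname{artanh}\delta+\operatorname{artanh}s.$$
Equality here is the rate of single-agent CGD on $\mathcal F_{\mu,L}$ (de Klerk et al., 2020).

When the local minimizers differ, $AP$ must also have a pole of order at least two at $w=1$. This replaces $s$ by $s/r$:
$$\operatorname{artanh}r\ \ge\ \operatorname{artanh}\delta+\operatorname{artanh}(s/r). \tag{3}$$
Equality in (3) is exactly equation (1).

## 3. Main Results

### 3.1. Optimality of Error Feedback 21

The EF21 proof of Berg Thomsen et al. (2026) adds two interpolation inequalities with equal weights, and their sum is (2). Under that inequality, their rate is the best possible for any linear method.

**Theorem 3.1.** *Every linear method satisfies $\rho(\mathcal M;\mathcal O)\ge\rho_\star(\kappa,\epsilon)$. EF21 with step size $\eta^\star$ attains equality. Moreover, every linear method that attains equality has*
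$$B=-\frac w{1-w},\qquad AP=\frac{\eta^\star w}{(1-w)^2}.$$

The proof is in Appendix A.2. An optimal method can thus differ from EF21 only in how the product $AP$ is divided between the agents and the server. Tuned EF has the same $B$ and $AP$, which explains why the same step size and rate arise for both algorithms.

### 3.2. Time-Varying Losses

The hard operators in Theorem 3.1 are not gradients. However, their trajectories can be reproduced by strongly convex quadratics that change between rounds. The EF21 analysis does not apply to such problems, because it compares consecutive gradients.

To match the lower bound, we give the agents a momentum buffer, as Fatkhullin et al. (2023) do, and let the server cancel it. With $\rho_\star=\rho_\star(\kappa,\epsilon)$ and $p_{-1}^{(i)}=d_{-1}^{(i)}=0$, the method is
$$\begin{aligned}p_k^{(i)}&=\rho_\star p_{k-1}^{(i)}+g_k^{(i)},\\ d_k^{(i)}&=d_{k-1}^{(i)}+\mathcal C\big(p_k^{(i)}-d_{k-1}^{(i)}\big),\\ x_{k+1}&=x_k-\eta^\star\big(\bar d_k-\rho_\star\bar d_{k-1}\big).\end{aligned}\tag{4}$$

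**Theorem 3.2.** *Every linear method satisfies $\rho(\mathcal M;\mathcal T)\ge\rho_\star(\kappa,\epsilon)$. Method (4) attains equality.*

The proof is in Appendix A.3.

### 3.3. Fixed Smooth Strongly Convex Losses

For fixed losses the oracle can no longer act as a rotation, so acceleration is not excluded. The formula (1) still limits it.

**Theorem 3.3.** *Every linear method satisfies*
$$\rho(\mathcal M;\mathcal F)\ge\rho(\mathcal M;\mathcal Q)\ge\rho_\star(\sqrt\kappa,\epsilon).$$
*The finite-memory method (11) has rate exactly $\rho_\star(\sqrt\kappa,\epsilon)$ on $\mathcal Q$.*

The proof is in Appendix A.4. In particular, no linear method has rate below $\sqrt\epsilon$, however well conditioned the problem is. For fixed $\epsilon$ and $\kappa\to\infty$,
$$1-\rho_\star(\kappa,\epsilon)\sim\frac4\kappa\cdot\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon},\qquad 1-\rho_\star(\sqrt\kappa,\epsilon)\sim\frac4{\sqrt\kappa}\cdot\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}.$$
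Relative to heavy ball, every linear method therefore pays at least the factor that EF21 pays relative to gradient descent.

## 4. The Empirical Law for EControl

Berg Thomsen et al. (2026) state as an empirical law that the best error coefficient of EControl is $\eta=0$. For that value the method is EF21. We prove the law when all agents share $(\mu,L)$.

**Proposition 4.1.** *For all $\eta>0$ and $\gamma>0$, $\;\rho(\mathrm{EControl};\mathcal Q)>\rho_\star(\kappa,\epsilon)$.*

The proof is in Appendix A.5. Since $\mathcal Q\subset\mathcal F\subset\mathcal O$, the tuning $(\eta,\gamma)=(0,\eta^\star)$ is optimal on $\mathcal F$.

## 5. Conclusion

The rate (1), first found for two particular algorithms, is the minimax rate of linear methods on $\mathcal O$ and $\mathcal T$. With $\sqrt\kappa$ in place of $\kappa$, it is their minimax rate on $\mathcal Q$. The minimax rate on $\mathcal F$ lies between these two values, and we do not determine it.

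The bounds are worst-case over Assumption 1.1, so a specific compressor such as Top-$K$ may allow better rates. They do not cover time-varying coefficients, agent-specific filters, or agents that use $x_k$ other than through $g_k^{(i)}$. Some restriction of this kind is necessary. In the limiting case $L=\mu$, an agent could track the constant vector $g_k^{(i)}-Lx_k$ and obtain the rate $\epsilon<\sqrt\epsilon$.

## A. Proofs

Rescaling $g,u,m$ by a common constant preserves Assumption 1.1. We may therefore take $\mu=1-\delta$ and $L=1+\delta$, so that $\eta^\star=\frac{1-s}{1+s}$. We also translate so that $x_\star=0$. Capital letters denote generating series, as in $X=\sum_kx_kw^k$. A tilde denotes the deviation from the average over agents.

For $0<r<1$, let $\Omega=\{w\in\mathbb C:|w|<1/r\}$, and let $\mathbb D$ be the open unit disc. We use the Schwarz–Pick lemma in the following form. If $\chi:\Omega\to\mathbb D$ is holomorphic, with $\chi(0)=-\sigma\le0$ and $\chi(1)=t\ge0$, then
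$$\frac{\sigma+t}{1+\sigma t}\le r, \tag{5}$$
and equality forces $\chi$ to be a conformal bijection. For $\sigma=s/r$, inequality (5) reads $r^2-(1-s)tr-s\ge0$.

### A.1. Hard Instances and Two Lemmas

Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathcal B$ be either $\mathbb D$ or the interval $(-1,1)$. We use two kinds of instances.

**(I)** All agents have the oracle $x\mapsto hx$ on $\mathbb C$, where $h=1+\delta\beta$ and $\beta\in\mathcal B$. The compressor is $u\mapsto cu$, where $c\in\mathbb C$ and $|c-1|<s$. The start is $x_0=1$.

**(II)** Agent $i$ has the oracle $x\mapsto x+\zeta^{(i)}$ on $\mathbb R$, where $\zeta=(1,-1,0,\dots,0)$. The compressor is $u\mapsto(1+s\omega)u$, with independent uniform signs $\omega_k^{(i)}$. The start is $x_0=0$.

All these instances lie in $\mathcal O$, and they lie in $\mathcal Q$ when $\mathcal B=(-1,1)$. The oracles in (II) are adapted from the cycling example of Berg Thomsen et al. (2026).

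**Lemma A.1.** *Suppose that a linear method has rate at most $r^2\in(0,1)$ on (I) and (II). Then there are holomorphic functions $Q,R,K$ on $\Omega$, with no common zero, such that $B=R/Q$ and $AP=K/Q$. They satisfy $Q(0)\ne0$, $R(0)=K(0)=0$, and:*

*(a) $\Delta_{c,h}:=Q/c-R+hK$ has no zero in $\Omega$, for all $c,h$ in (I);*

*(b) $Q(1)=R(1)=0$ and $K(1)\neq0$;*

*(c) $Q'(1)=0$.*

*Proof.* On (I) we have $M=c(hAX+BM)$ and $X=\frac1{1-w}-PM$. Hence, as formal series,
$$S_{c,h}:=(1-w)X=\frac{1/c-B}{1/c-B+hAP}.$$
The rate assumption makes $S_{c,h}$ holomorphic on $\Omega$, with $S_{c,h}(1)=0$. In particular, $AP\ne0$.

In the field of formal Laurent series,
$$\frac{S_{c,1}}{1-S_{c,1}}=\frac{1/c-B}{AP}.$$
Taking two values of $c$ shows that $1/(AP)$ and $B/(AP)$ are expansions of meromorphic functions on $\Omega$. The same then holds for $AP$ and $B$.

By the Weierstrass theorem, there is a holomorphic $Q$ that vanishes exactly at the poles of $B$ and $AP$, each time to the larger of the two orders. Put $R=QB$ and $K=QAP$. These functions have no common zero and take the stated values at $0$. The triple is unique up to a zero-free factor.

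(a) We have $(1-S_{c,h})\Delta_{c,h}=hK$, so every zero of $\Delta_{c,h}$ is a zero of $K$. Suppose that $\Delta_{c,h}(w_0)=0$. Since $\Delta_{c,h}(0)\ne0$, Hurwitz's theorem gives a zero of $\Delta_{c',h}$ near $w_0$ for every $c'$ near $c$. The zeros of $K$ are isolated, so this zero is $w_0$ itself. Using two values of $c'$ gives $Q(w_0)=R(w_0)=K(w_0)=0$, a contradiction.

(b) At $w=1$, the same identity gives $Q(1)/c=R(1)$ for all $c$. Thus $Q(1)=R(1)=0$, and so $K(1)\ne0$.

(c) On (II), put $t_k^{(i)}=m_k^{(i)}-u_k^{(i)}=s\omega_k^{(i)}u_k^{(i)}$. These variables are centered and pairwise orthogonal. Averaging over agents gives $\bar M=AX+B\bar M+\bar T$ and $X=-P\bar M$. Therefore
$$X=-\Phi\bar T,\qquad \Phi=\frac P{1-B+AP}.$$
It follows that $\mathbb Ex_k=0$ and $\mathbb Eg_k^{(1)}=1$. So the sequence $\mathbb Eu_k^{(1)}=\mathbb Em_k^{(1)}$ has generating series
$$\Psi=\frac A{(1-w)(1-B)}.$$
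By orthogonality and Jensen's inequality,
$$\mathbb Ex_{j+l}^2\ge\frac{s^2}{n^2}\,\Phi_j^2\Psi_l^2\qquad\text{for all }j,l\ge0.$$
Both $\Phi$ and $\Psi$ are nonzero. Fixing a nonzero coefficient of either series shows that the other converges on $\Omega$. Their product satisfies
$$KQ=(1-w)(Q-R)\,\Delta_{1,1}\,\Phi\Psi .$$
By (b), the right side vanishes to order at least two at $w=1$, while $K(1)\neq0$. ∎

**Lemma A.2.** *Under the same hypothesis, there are holomorphic functions $\varphi,\psi$ on $\Omega$ such that*
$$1+\beta\psi\neq0\quad\text{and}\quad|\varphi|\le|1+\beta\psi|\qquad\text{on }\Omega,\text{ for all }\beta\in\mathcal B, \tag{6}$$
*with $(\varphi,\psi)(0)=(s/r,0)$ and $(\varphi,\psi)(1)=(0,\delta)$. Given $r$, they determine $B$ and $AP$.*

*Proof.* Let $\Delta=\Delta_{1-s^2,1}$, and put
$$\varphi_0=\frac{sQ}{(1-s^2)\Delta},\qquad\psi=\frac{\delta K}\Delta .$$
Lemma A.1 gives $\varphi_0(0)=s$, $\psi(0)=0$, $\psi(1)=\delta$ and $\varphi_0(1)=\varphi_0'(1)=0$.

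For $\alpha\in\mathbb D$, the number $c=\frac{1-s^2}{1+s\alpha}$ satisfies $|c-1|=s\big|\frac{s+\alpha}{1+s\alpha}\big|<s$. Moreover,
$$\Delta_{c,1+\delta\beta}=\Delta\,(1+\alpha\varphi_0+\beta\psi).$$
By Lemma A.1(a), $1+\beta\psi$ has no zero and $|\varphi_0/(1+\beta\psi)|\le1$.

The function $b(w)=\frac{r(1-w)}{1-r^2w}$ maps $\Omega$ conformally onto $\mathbb D$, with $b(1)=0$ and $b(0)=r$. Since $\varphi_0(1)=0$, the Schwarz lemma gives $|\varphi_0/(1+\beta\psi)|\le|b|$. Take $\varphi=\varphi_0/b$. This function still vanishes at $1$, because $\varphi_0'(1)=0$.

Finally, $\varphi$ and $\psi$ determine $Q/\Delta$ and $K/\Delta$, and hence also $R/\Delta$. ∎

### A.2. Proof of Theorem 3.1

**Lower bound.** If $\rho(\mathcal M;\mathcal O)\ge1$, there is nothing to prove. Otherwise take any $r\in(0,1)$ with $r^2\ge\rho(\mathcal M;\mathcal O)$, and apply Lemma A.2 with $\mathcal B=\mathbb D$. Minimizing over $\beta$ in (6) gives
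$$|\varphi|+|\psi|\le1 .$$
Hence $\chi=\psi-\varphi$ is bounded by $1$, with $\chi(0)=-s/r$ and $\chi(1)=\delta$. It is nonconstant, so it maps into $\mathbb D$. By (5), $r^2-(1-s)\delta r-s\ge0$, which means $r^2\ge\rho_\star(\kappa,\epsilon)$.

**Upper bound.** We give a short verification, on $\mathcal O$, of the Lyapunov function of Berg Thomsen et al. (2026). Put $\rho=\rho_\star(\kappa,\epsilon)$, $e^{(i)}=g_k^{(i)}-d_k^{(i)}$ and
$$\mathcal V_k=\tfrac1n\textstyle\sum_i\|e^{(i)}\|^2+s\|\bar g_k\|^2 .$$
Let $q=\bar d_k/(1+s)$ and $\xi=\bar g_k-q$. Then
$$\bar g_k=\xi+q,\qquad \bar e=\xi-sq,\qquad x_{k+1}-x_k=-(1-s)q.$$
By (2), $g_{k+1}^{(i)}=g_k^{(i)}-(1-s)q+y^{(i)}$ with $\|y^{(i)}\|\le\delta(1-s)\|q\|$.

Write $\operatorname{Var}e=\frac1n\sum_i\|\tilde e^{(i)}\|^2$. Expanding the squares, and applying Assumption 1.1 conditionally on the past, gives
$$\begin{aligned}\mathcal V_k&=(1+s)\big(\|\xi\|^2+s\|q\|^2\big)+\operatorname{Var}e,\\ \mathbb E\mathcal V_{k+1}&\le s^2\|\xi+\bar y-q\|^2+s\|\xi+\bar y+sq\|^2+s^2\operatorname{Var}(e+y)\\&=(1+s)\big(s\|\xi+\bar y\|^2+s^2\|q\|^2\big)+s^2\operatorname{Var}(e+y).\end{aligned}$$
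Young's inequality gives $s\|v+v'\|^2\le\rho\|v\|^2+\Lambda\|v'\|^2$ with $\Lambda=\frac{s\rho}{\rho-s}$. Applying it to the first and last terms yields
$$\mathbb E\mathcal V_{k+1}\le(1+s)\Big(\rho\|\xi\|^2+\big[s^2+\Lambda\delta^2(1-s)^2\big]\|q\|^2\Big)+\rho\operatorname{Var}e .$$
By (1), $\rho\delta^2(1-s)^2=(\rho-s)^2$, so the square bracket equals $s\rho$. Thus $\mathbb E\mathcal V_{k+1}\le\rho\mathcal V_k$. Since $\|\bar g_k\|\ge\mu\|x_k\|$, the rate is at most $\rho$.

**Uniqueness.** Let $\mathcal M$ be optimal, and take $r^2=\rho_\star(\kappa,\epsilon)$ and $\sigma=s/r$. Equality holds in (5), so $\chi$ is the unique conformal bijection $\Omega\to\mathbb D$ with $\chi(0)=-\sigma$ and $\chi(1)=\delta$.

Regard $\varphi$ and $\psi$ as bounded holomorphic functions of the coordinate $\chi$. Their boundary values satisfy $|\psi|+|\chi-\psi|\le1=|\chi|$ almost everywhere. So $\psi/\chi$ is real on the unit circle. Its Fourier coefficients vanish below index $-1$, and therefore also above index $1$. Hence
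$$\psi=c_1+c_0\chi+\overline{c_1}\chi^2\quad\text{with }c_0\in\mathbb R.$$
The condition $\psi=0$ at $\chi=-\sigma$ makes $c_1$ real. Together with $\psi=\delta$ at $\chi=\delta$, it gives
$$c_1(1+\sigma^2)-c_0\sigma=0,\qquad c_1(1+\delta^2)+c_0\delta=\delta .$$
This system is nonsingular. All optimal methods therefore share $\varphi$ and $\psi$, and hence $B$ and $AP$. EF21 is one of them. ∎

### A.3. Proof of Theorem 3.2

**Lower bound.** The preceding lower bound used only (I) and (II), and (II) lies in $\mathcal T$. On (I) the trajectory $(x_k)$ is deterministic. Choose reflections $O_k$ of $\mathbb R^2$ with $|h-1|O_kx_k=(h-1)x_k$. The quadratics
$$f_k(x)=\tfrac12x^\top(I+|h-1|O_k)x$$
lie in $\mathcal F_{\mu,L}$ and generate the same trajectory. So the same proof applies.

**A small-gain argument.** The following setup is also used in Appendix A.4. Define $v_k^{(i)}=\big((1-s^2)u_k^{(i)}-m_k^{(i)}\big)/s$. The identity
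$$\|v\|^2-\|m\|^2=\frac{1-s^2}{s^2}\big(\|u-m\|^2-s^2\|u\|^2\big)$$
and Definition 2.1 give
$$\mathbb E\|v_k^{(i)}\|^2\le\mathbb E\|m_k^{(i)}\|^2,\qquad DM^{(i)}=(1-s^2)AG^{(i)}-sV^{(i)}, \tag{7}$$
where $D=1-(1-s^2)B$.

For $\varrho>r$ and a finite horizon $k_0$, put $\|y\|_\varrho^2=\sum_{k\le k_0}\varrho^{-2k}\mathbb E\|y_k\|^2$. Let $\Gamma$ be a rational matrix function with no pole in $\Omega$, and suppose that
$$\|\Gamma\|\le1\text{ on }\partial\Omega,\qquad\|\Gamma(0)\|<1. \tag{8}$$
The maximum principle gives $\max_{|w|\le1/\varrho}\|\Gamma(w)\|<1$. By Parseval's identity and causality, multiplication by $\Gamma$ is then a strict contraction for $\|\cdot\|_\varrho$, uniformly in $k_0$.

We write $\equiv$ for equality up to a deterministic series that is holomorphic on $\Omega$. The norm of such a series is bounded uniformly in $k_0$.

**Upper bound.** Let $r^2=\rho_\star(\kappa,\epsilon)$. Method (4) has
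$$A=\frac1{1-r^2w},\qquad B=-\frac w{1-w},\qquad P=\frac{\eta^\star w(1-r^2w)}{(1-w)^2}.$$
Consequently,
$$D=\frac{1-s^2w}{1-w},\qquad D+(1-s^2)AP=\frac{(1-sw)^2}{(1-w)^2}.$$
Write $g_k^{(i)}=\zeta^{(i)}+x_k+y_k^{(i)}$, where $\|y_k^{(i)}\|\le\delta\|x_k\|$. Put $Z^{(i)}=(1-s^2)AY^{(i)}-sV^{(i)}$. Solving (7) together with $X=\frac{x_0}{1-w}-P\bar M$ gives
$$\bar M\equiv\frac{(1-w)^2}{(1-sw)^2}\bar Z,\qquad X\equiv-\frac{\eta^\star w(1-r^2w)}{(1-sw)^2}\bar Z,\qquad\tilde M^{(i)}\equiv\frac{1-w}{1-s^2w}\tilde Z^{(i)}. \tag{9}$$
The omitted terms can have poles only at $1/s$, $1/s^2$ and $1/r^2$, which lie outside $\Omega$.

Let
$$\lambda=\frac{(1+s)^2}{s\delta r},\qquad \nu=\frac{\delta(1-s)^2}r=(1-s)\Big(1-\frac s{r^2}\Big),$$
where the last equality is (1). For $|w|=1/r$ and $\ell=|1-w|$, we have
$$|1-r^2w|=r\ell,\qquad|1-sw|^2=s\ell^2+\nu,$$
$$|1-s^2w|^2=s^2\ell^2+(1-s^2)\big(1-s^2/r^2\big)\ge s(s\ell^2+\nu).$$
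On this circle, the maps in (9) therefore have the following squared norms.

- The map $(V,\sqrt\lambda Y)\mapsto Z$ has squared norm $s(s\ell^2+\nu)/\ell^2$.
- The map $\bar Z\mapsto(\bar M,\sqrt\lambda\,\delta X)$ has squared norm $\ell^2/\big(s(s\ell^2+\nu)\big)$.
- The map $\tilde Z^{(i)}\mapsto\tilde M^{(i)}$ has squared norm at most $\ell^2/\big(s(s\ell^2+\nu)\big)$.

Composing the first map with either of the others gives norm at most $1$ on $\partial\Omega$. At $w=0$, both compositions have squared norm $s^2+(1-s)^2s\delta r<1$. So both satisfy (8).

Let $\mathcal E=\frac1n\sum_i\|m^{(i)}\|_\varrho^2+\lambda\delta^2\|x\|_\varrho^2$. Combining the average and the deviations, we obtain constants $C$ and $\vartheta<1$, independent of $k_0$, such that
$$\sqrt{\mathcal E}\le C+\vartheta\Big(\tfrac1n\textstyle\sum_i\big(\|v^{(i)}\|_\varrho^2+\lambda\|y^{(i)}\|_\varrho^2\big)\Big)^{1/2}\le C+\vartheta\sqrt{\mathcal E}. \tag{10}$$
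Thus $\mathcal E$ is bounded uniformly in $k_0$. It follows that $\mathbb E\|x_k\|^2=O(\varrho^{2k})$ for every $\varrho>r$. ∎

### A.4. Proof of Theorem 3.3

Let $\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, so that $\delta=\frac{2\theta}{1+\theta^2}$.

**Lower bound.** Suppose that $\rho(\mathcal M;\mathcal Q)\le r^2$ with $r\in(0,1)$, and apply Lemma A.2 with $\mathcal B=(-1,1)$. For $t\in[0,1)$ and $w\in\Omega$, consider the following equation in $\tau$:
$$\tau+t\varphi(w)-t\psi(w)\frac{1+\tau^2}2=0 .$$
On $|\tau|=1$, its left side equals $\tau(1+\beta\psi)+t\varphi$ with $\beta=-t\operatorname{Re}\tau$. This is nonzero by (6).

By the argument principle, the number of roots in $\mathbb D$ does not depend on $t$. It equals one at $t=0$. This root $\chi_t(w)$ is simple, so it is holomorphic in $w$.

We have $\chi_t(0)=-ts/r$. The value $\chi_t(1)$ solves $\frac{2\tau}{1+\tau^2}=t\delta$, so it tends to $\theta$ as $t\to1$. Apply (5) and let $t\to1$. The result is $r^2-(1-s)\theta r-s\ge0$, which means $r^2\ge\rho_\star(\sqrt\kappa,\epsilon)$.

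**The matching method.** Now let $r^2=\rho_\star(\sqrt\kappa,\epsilon)$ and $\sigma=s/r$, so that $r=\frac{\sigma+\theta}{1+\sigma\theta}$. Put
$$a=\frac{r(1-\theta^2)}{2\theta(1-r^2)}=\frac{1+\sigma^2+\sigma(\theta+1/\theta)}{2(1-\sigma^2)}\ \ge\ \frac{1+\sigma}{2(1-\sigma)}.$$
With $z=rw$, define
$$\tau=\frac{z-\sigma}{1-\sigma z},\qquad J=\tau+a\Big(\frac1z-z\Big),\qquad N=\frac{r-z}{1-rz}\Big(\frac{1+\tau^2}2-\tau J\Big).$$
In $|z|\le1$, the only pole of $J$ or $N$ is at $0$, where $J\sim a/z$ and $N\sim sa/z$. At $z=r$ we have $\tau=\theta$ and $J=1/\delta$. Hence $N$ vanishes there to order at least two.

The method is
$$A=1,\qquad P=\frac s{(1-s^2)\delta N},\qquad B=\frac{1-D}{1-s^2},\quad\text{where}\quad D=\frac{s(J-1/\delta)}N. \tag{11}$$
These are real rational functions of $w$, and $P(0)=B(0)=0$.

**Real values of $J$.** For $0<|z|<1$,
$$\operatorname{Im}J=\operatorname{Im}z\cdot\Big[\frac{1-\sigma^2}{|1-\sigma z|^2}-a\Big(1+\frac1{|z|^2}\Big)\Big].$$
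The lower bound on $a$ makes the bracket negative. So $J$ is real only for real $z$, and there the bracket equals $dJ/dz$. Since $J=\pm1$ at $z=\pm1$, we get $J>1$ on $(0,1)$ and $J<-1$ on $(-1,0)$.

Thus, in the open disc, $J$ omits $[-1,1]$ and takes the value $1/\delta$ only at $z=r$, with multiplicity one. It follows that
$$\Gamma_\beta=\frac N{J+\beta}$$
has no pole in $\Omega$ for $\beta\in[-1,1]\cup\{-1/\delta\}$. It also satisfies $\Gamma_\beta=s$ at $w=0$ and $\Gamma_\beta=0$ at $w=1$.

On $|z|=1$ we have $|\tau|=1$, $\frac{1+\tau^2}2=\tau\operatorname{Re}\tau$ and $\operatorname{Re}J=\operatorname{Re}\tau$. Hence
$$|N|=|\operatorname{Re}\tau-J|=|\operatorname{Im}J|\le|J+\beta| .$$
So each of these functions $\Gamma_\beta$ satisfies (8).

**Upper bound.** Write $g_k^{(i)}=Hx_k+\zeta^{(i)}$ with $\bar\zeta=0$. On an eigenspace of $H$ with eigenvalue $h=1+\delta\beta$, we have $D+(1-s^2)hP=s/\Gamma_\beta$. Solving (7) on this eigenspace gives
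$$\bar M=\Gamma_\beta\Big(\frac{(1-s^2)hx_0}{s(1-w)}-\bar V\Big),\qquad\tilde M^{(i)}=\Gamma_{-1/\delta}\Big(\frac{(1-s^2)\zeta^{(i)}}{s(1-w)}-\tilde V^{(i)}\Big),$$
$$X=\frac{(J-1/\delta)\,x_0}{(1-w)(J+\beta)}+\frac{s\,\bar V}{(1-s^2)\delta\,(J+\beta)} .$$
Every apparent pole at $w=1$ cancels. In particular, $\bar M\equiv-\Gamma_\beta\bar V$ and $\tilde M^{(i)}\equiv-\Gamma_{-1/\delta}\tilde V^{(i)}$.

Sum over the finitely many eigenspaces and argue as in (10). This bounds $\sum_i\|m^{(i)}\|_\varrho^2$, and hence $\|\bar v\|_\varrho$, uniformly in $k_0$. Since $1/(J+\beta)$ is holomorphic on $\Omega$, the formula for $X$ then bounds $\|x\|_\varrho$ for every $\varrho>r$. ∎

### A.5. Proof of Proposition 4.1

Put $p=1-\eta$ and $r^2=\rho_\star(\kappa,\epsilon)$. Suppose that the rate on $\mathcal Q$ is at most $r^2$. Since $p\neq1$, the triple in Lemma A.1 can be taken to be
$$Q=(1-w)^3,\qquad R=-w(1-w)(1+\eta-w),\qquad K=\gamma w(1-pw).$$
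By Lemma A.1(a), all roots of the cubic
$$\pi(z)=z^3\Delta_{c,h}(1/z)=z(z-p)(z-1+\gamma h)+(1/c-1)(z-1)^3$$
lie in $|z|\le r$. By continuity, this holds for all $c\in[1-s,1+s]$ and $h\in[\mu,L]$. The leading coefficient $1/c$ is positive, so $\pi(r)\ge0\ge\pi(-r)$.

Taking $c=1$ gives $|p|\le r$. Taking $(c,h)=(1-s,\mu)$ and $(c,h)=(1+s,L)$ gives
$$r(r-p)(r-1+\gamma\mu)\ge\frac{s(1-r)^3}{1-s},\qquad r(r+p)(1+r-\gamma L)\ge\frac{s(1+r)^3}{1+s}.$$
The first inequality implies $\gamma\mu>1-r$. The second implies $r+p>0$. Combining them to eliminate $\gamma$, and using $r+p<1+r$ and $1-p\ge1-r$, we get
$$\frac{r(1+s)}s\big[\mu(1+r)-L(1-r)\big]>\frac{\mu(1+r)^3}{r+p}>\mu(1+r)^2+\mu(1+r)(1-r).$$
By (1), the left side equals $2(1+s)(1-\delta r)=\mu(1+r)^2+L(1-r)^2$. Hence $L(1-r)>\mu(1+r)$, which means $r<\delta$. This contradicts $r>\delta$. ∎
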